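# ON MOVING THE DATA TO MATCH HIGHER ORDER KERNELS WITH THE GAUSSIAN KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The flatness of the Gaussian kernel density estimate can be reduced by using a kernel of higher order, at the price of negative values, or by moving the data. We determine when the second remedy can replace the first. The $n$ points and their common window width may be arbitrary functions of the sample, but the weights remain $1/n$. Fix a kernel of exact order $k\le\infty$, defined through its Fourier transform. We prove that its consistent estimators with nonrandom window widths can be matched in mean integrated squared error, up to a factor $1+o(1)$, at every square integrable density on $R^d$ with a finite moment of order $\alpha$, if and only if
$$\frac{\alpha}{2\alpha+d}\ge d\Big(\frac15-\frac1{2k}\Big).$$
No smoothness of the density is assumed. For $k=\infty$ the condition means $d=1$ and $\alpha\ge1/3$, or $d=2$ and $\alpha\ge4$. When it fails, there is an analytic density at which every placement of the points loses a power of $n$.

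## 1. Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a p.d.f. $f$ on $R^d$. Let $K$ be the standard normal density and $K_h(x)=h^{-d}K(x/h)$. The Gaussian kernel estimate is always a p.d.f., but it tends to be flatter than $f$. The estimator
$$g_n(x)=\frac1n\sum_{j=1}^nL_w(x-X_j),\qquad L_w(x)=w^{-d}L(x/w),\tag{1.1}$$
with a higher order kernel $L$ has less bias for smooth $f$, but it may be negative. For $d=1$, Takeuchi [14] proposed to keep the Gaussian kernel and to counter the flatness by a shrink parameter $s$:
$$\frac1n\sum_{j=1}^nK_h(x-X_j/s).\tag{1.2}$$
Related corrections appear in Silverman and Young [12] and Jones [7]. Nonlinear displacements were later studied under the name of data sharpening. Choi and Hall [2] lowered the order of the bias in this way, and Hall and Minnotte [6] reached arbitrary order under regularity conditions on $f$. Geman and Hwang [4] and Jones and Henderson [8] chose the points by maximum likelihood.

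With the Gaussian kernel, all these estimates belong to
$$\mathcal G_n=\Big\{\frac1n\sum_{j=1}^nK_h(\cdot-y_j):\ h>0,\ y_1,\dots,y_n\in R^d\Big\}.\tag{1.3}$$
The question behind them is whether anything is lost by staying in $\mathcal G_n$ instead of using (1.1). We answer it for the mean integrated squared error (*MISE*), asymptotically and density by density. For a kernel of exact order $k$, nothing is lost at any $f\in L^2$ with $E|X_1|^\alpha<\infty$ if and only if
$$\frac{\alpha}{2\alpha+d}\ge d\gamma,\qquad \gamma=\frac15-\frac1{2k}.\tag{1.4}$$
The precise statement is Theorem 2.1. Given enough moments, a fourth order kernel can thus be dispensed with exactly when $d\le6$, and a kernel of infinite order exactly when $d\le2$.

Two obstacles account for (1.4). A Gaussian mixture of width $h$ cannot follow $f$ into a quadratic zero along a hypersurface, and this costs $h^5$. It cannot follow a slowly varying $f$ below the height $\lambda=1/(nh^d)$ of a single bump either, and this costs a power of $\lambda$ determined by the tail of $f$. The first obstacle calls for small $h$ and the second for large $h$. The main work is to show that there is no further obstacle, even for unbounded or discontinuous $f$, and no loss in the leading constant.

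Some earlier results are close to parts of the argument.

- Gajek [3] and Glad *et al.* [5] turn a signed estimate into a p.d.f. without increasing its error. Their output is not in $\mathcal G_n$. We use their truncation, but apply it after a deconvolution.
- Correcting $f$ before smoothing it is the idea of Kruijer *et al.* [9] and Shen *et al.* [11]. They obtain Gaussian mixture approximations of arbitrary order with free weights. They need smoothness, light tails, and integrability of derivatives of $f$ divided by $f$. Theorem 3.2 below needs none of these and has leading constant one.
- Turner *et al.* [16] study kernel estimators on subsets of the sample over Hölder classes. With equal weights they attain the minimax rate by the Gaussian kernel for Lipschitz densities, and by signed kernels for higher smoothness. They also give lower bounds for equal weights when $d=1$.
- Lemma 4.1 is an $L^2$ counterpart of the Gaussian coreset theorem of Tai [13], who also works cube by cube. We prove it by the rounding method of Beck and Fiala [1].

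Section 2 gives the assumptions, the estimator and the main theorem. In section 3 a signed estimate is replaced by a Gaussian mixture. In section 4 the weights are made equal and (1.4) is shown to be sufficient. Its necessity is proved in section 5. Section 6 treats the minimax risk and returns to the shrink parameter.

## 2. Assumptions and the main theorem

Functions of $x$ are real valued. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(R^d)$, and put $\varphi_g(t)=\int e^{it\cdot x}g(x)dx$, extended to $L^2$ as usual. For an estimator $g$, $MISE(g)=E\|g-f\|^2$. Let $0<\alpha<\infty$ and $0<k\le\infty$, with $1/\infty=0$. We use the following conditions.

**(A.1)** $f$ is a p.d.f., $f\in L^2$ and $E|X_1|^\alpha<\infty$.

**(A.2)** $L\in L^2$, and $\varphi_L(t)\to0$ as $|t|\to\infty$.

**(A.3)** $L$ has exact order $k$. For $k<\infty$ this means that, for some $c,C>0$ and all $t$,
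$$c\min(1,|t|^k)\le|1-\varphi_L(t)|\le C\min(1,|t|^k).$$
For $k=\infty$ it means that $\varphi_L=1$ near the origin.

The Gaussian-based kernel with $\varphi_L(t)=e^{-|t|^2/2}\sum_{j<k/2}(|t|^2/2)^j/j!$ has exact order $k$ for even $k$. The sinc and trapezoidal kernels have order $\infty$. We put
$$\kappa=\frac{2\alpha+d}{\alpha+d},\qquad \frac1\rho=\frac1\kappa+\frac d5 .$$
Then (1.4) is equivalent to each of
$$\kappa(1-d\gamma)\ge1,\qquad\qquad \frac1\rho\le1+\frac d{2k}.\tag{2.1}$$

We now define the estimator. Let $\mathcal P=\{p\in L^2:p\ge0,\ \int p\le1\}$. For $g\in L^2$ and $G\in\mathcal G_n$, the largest increase of error which can result from replacing $g$ by $G$ is
$$\Delta(G,g)=\sup_{p\in\mathcal P}\{\|G-p\|-\|g-p\|\}.$$
This is at least $-\|g\|$ and is Lipschitz in both arguments. The members of $\mathcal G_n$ with rational parameters are dense in $\mathcal G_n$. Enumerate them, and let $\Phi_n(g)$ be the first one for which $\Delta(G,g)<\inf_{\mathcal G_n}\Delta(\cdot,g)+1/n$. Then $\Phi_n:L^2\to\mathcal G_n$ is a Borel map which depends only on $n$ and $d$. For every p.d.f. $f\in L^2$,
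$$\|\Phi_n(g)-f\|\le\|g-f\|+\inf_{G\in\mathcal G_n}\Delta(G,g)+\frac1n.\tag{2.2}$$
We do not study the cost of computing $\Phi_n$.

**THEOREM 2.1.** *Let $L$ satisfy (A.2) and (A.3), and let $g_n$ be the estimator (1.1) with nonrandom window widths $w=w_n$.*

*(i) Suppose that (1.4) holds. For every $f$ satisfying (A.1) and every sequence $w_n$ such that $MISE(g_n)\to0$,*
$$\limsup_{n\to\infty}\frac{MISE(\Phi_n(g_n))}{MISE(g_n)}\le1.$$
*If $d=1$ and $\alpha\ge1/3$, or $d=2$ and $\alpha\ge4$, this holds without (A.3).*

*(ii) Suppose that (1.4) fails. There exist $f$ satisfying (A.1) with $\varphi_f$ of compact support, a sequence $w_n$ with $MISE(g_n)\to0$, and $\delta>0$, such that for all large $n$*
$$\inf_{G\in\mathcal G_n}\|G-f\|^2\ge n^\delta MISE(g_n).$$
*This remains true if the Gaussian kernels in (1.3) may have an arbitrary common covariance matrix.*

In (i), $w_n$ may be the optimal window width for $f$. The bound in (ii) applies to every data-driven choice of the points and of $h$. Condition (1.4) always holds for $k\le5/2$. Table 1 gives some other cases.

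Table 1. The least $\alpha$ satisfying (1.4). A dash means that there is none.

| | $d=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $k=4$ | 3/34 | 3/7 | 27/22 | 3 | 15/2 | 27 | – |
| $k=6$ | 7/46 | 7/8 | 7/2 | 28 | – | – | – |
| $k=8$ | 11/58 | 11/9 | 99/14 | – | – | – | – |
| $k=\infty$ | 1/3 | 4 | – | – | – | – | – |

## 3. Replacing a signed estimate by a Gaussian mixture

From here to Proposition 4.2, the constants $C$ depend only on $d$. For a function $v$ on $R$, let
$$V(v)=\sup_{x_0<\dots<x_m}\Big(\sum_i|v(x_i)-v(x_{i-1})|^2\Big)^{1/2}.$$
We begin with an interpolation inequality on sublevel sets.

**LEMMA 3.1.** *Let $u\in C^2(R)$ and $u''\in L^2(R)$. For all $a\in R$ and $\ell>0$,*
$$\ell^2\int_{\{u<a\}}(u')^2\le\int_{\{u<a\}}u^2+C\ell^5V(u'')^2 .$$

PROOF. Write $V=V(u'')$. By equivalence of norms and scaling, there is an absolute constant $A$ such that $\int_J(q')^2\le A|J|^{-2}\int_Jq^2$ for every bounded interval $J$ and every polynomial $q$ of degree at most two. Put $T=2\sqrt A$. Call a component of the open set $\{u<a\}$ long if its length is at least $T\ell$, and short otherwise.

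Divide the long components into intervals $J$ with $T\ell\le|J|\le2T\ell$. Let $\omega_J$ be the oscillation of $u''$ on $J$, and let $q$ be the second order Taylor polynomial of $u$ at an endpoint of $J$. On $J$ we have $|u-q|\le|J|^2\omega_J$ and $|u'-q'|\le|J|\omega_J$. Hence
$$\int_J(u')^2\le4A|J|^{-2}\int_Ju^2+(4A+2)|J|^3\omega_J^2 .$$
Since $4A\ell^2|J|^{-2}\le1$ and $\sum_J\omega_J^2\le V^2$, the required bound holds for the long components.

At both ends of a short component $I$ we have $u=a$, so $u'$ vanishes somewhere in $I$. Thus $\int_I(u')^2\le(T\ell)^3M_I^2$, where $M_I=\sup_I|u''|$. It remains to prove $\sum_IM_I^2\le6V^2$.

Take finitely many short components $I_1,\dots,I_m$ in increasing order, and let $x_i$ minimize $u$ on $I_i$. Then $u''(x_i)\ge0$. Between $x_i$ and $x_{i+1}$ the function $u$ reaches the level $a$. It therefore has an interior maximum $z_i$ there, and $u''(z_i)\le0$. This gives
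$$\sum_{i<m}u''(x_i)^2\le\sum_{i<m}|u''(x_i)-u''(z_i)|^2\le V^2.$$
Also $u''(x_m)^2\le V^2$, because $\inf|u''|=0$. Finally $M_{I_i}\le u''(x_i)+\omega_{I_i}$ and $\sum\omega_{I_i}^2\le V^2$. Hence $\sum M_{I_i}^2\le6V^2$. ∎

For $g\in L^2$, let $g^{\le\Lambda}$, $g^{>\Lambda}$ and $g^{[j]}$ be obtained by restricting $\varphi_g$ to $|t|\le\Lambda$, to $|t|>\Lambda$ and to $2^{j-1}<|t|\le2^j$, respectively. Put
$$B(g)=\sum_{j\in Z}2^{5j/2}\|g^{[j]}\| .$$

**THEOREM 3.2.** *Let $g\in L^2$ and $\varphi_g(t)=0$ for $|t|>1/h$. There exists $\nu\in\mathcal P$, depending only on $g$ and $h$, such that*
$$\|K_h*\nu-p\|^2\le\|g-p\|^2+Ch^5B(g)^2\qquad\text{for all }p\in\mathcal P .$$

PROOF. Define $u$ by $\varphi_u(t)=e^{h^2|t|^2/2}\varphi_g(t)$. Then $K_h*u=g$ and $B(u)\le\sqrt e\,B(g)$. The function $u$ is smooth, and it belongs to $L^2$ with all its derivatives.

Let $a\ge0$ be the least number for which $\int(u-a)_+\le1$, and put
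$$\nu=(u-a)_+,\qquad m=u-\nu=\min(u,a).$$
Either $a=0$ or $\int\nu=1$, so that $\langle m,\nu\rangle=a$. Since $m\le a$ and $K_h*p\in\mathcal P$, we have $\langle m,K_h*p\rangle\le\langle m,\nu\rangle$. Now $K_h*\nu-p=(g-p)-K_h*m$ and $\|K_h*m\|\le\|m\|$. Therefore
$$
\begin{aligned}
\|K_h*\nu-p\|^2-\|g-p\|^2&\le2\langle m,K_h*p-K_h*g\rangle+\|m\|^2\\
&\le2\langle m,u-K_h*g\rangle-\|m\|^2 .
\end{aligned}\tag{3.1}
$$
The last expression does not involve $p$.

The Fourier transform of $u-K_h*g$ is $(1-e^{-h^2|t|^2})\varphi_u$. Hence $u-K_h*g=-h^2\sum_i\partial_i^2u+z$, where
$$|\varphi_z|\le|ht|^4|\varphi_u|\le|ht|^{5/2}|\varphi_u|.$$
In particular $\|z\|\le h^{5/2}B(u)$. The function $m\in L^2$ has weak gradient $1_{\{u<a\}}\nabla u$. Integrating by parts, we bound (3.1) by
$$2h^2\int_{\{u<a\}}|\nabla u|^2-\frac12\|m\|^2+2\|z\|^2.\tag{3.2}$$

Apply Lemma 3.1 with $\ell^2=4dh^2$ on almost every line parallel to the $i$th axis. Integrate over the other coordinates $x'$, sum over $i$, and divide by $2d$. Since $m=u$ on $\{u<a\}$, we get
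$$2h^2\int_{\{u<a\}}|\nabla u|^2\le\frac12\|m\|^2+Ch^5\sum_i\int V_i(\partial_i^2u)^2dx',\tag{3.3}$$
where $V_i$ is $V$ taken along these lines.

The last integrals are controlled by a classical Besov embedding (see Peetre [10]), whose proof we include. For $v\in C^1(R)$ and $x<y$,
$$|v(y)-v(x)|^2\le2\big|v(y)|v(y)|-v(x)|v(x)|\big|\le4\int_x^y|vv'|.$$
Consequently
$$\int V_i(\partial_i^2u^{[j]})^2dx'\le4\|\partial_i^2u^{[j]}\|\,\|\partial_i^3u^{[j]}\|\le4\cdot2^{5j}\|u^{[j]}\|^2 .$$
The series $\sum_j\partial_i^2u^{[j]}$ converges uniformly to $\partial_i^2u$, so $V_i(\partial_i^2u)\le\sum_jV_i(\partial_i^2u^{[j]})$. Minkowski's inequality gives $\int V_i(\partial_i^2u)^2dx'\le4B(u)^2$. With (3.2) and (3.3), this proves the theorem. ∎

## 4. Equal weights and sufficiency of the condition

In the rest of the paper $\lambda=1/(nh^d)$. Drawing $n$ points at random from $\nu$ would cost order $\lambda$ in squared error, which is too much. The next lemma pays this price only on a small part of the mass.

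**LEMMA 4.1.** *Let $\nu\in\mathcal P$, $R\ge h$ and $\tau=1-\int_{|x|\le R}\nu$. There exists $G\in\mathcal G_n$ such that*
$$\|G-K_h*\nu\|^2\le C(\lambda^2R^d+\lambda\tau).$$

PROOF. By scaling we may take $h=1$. The right side is positive, so an arbitrarily small change of $K*\nu$ in $L^2$ is harmless. Spread the missing mass $1-\int\nu$ uniformly over a very large set outside the ball $\{|x|\le R\}$. Then use the continuity of translation in $L^2$ to move all the mass to finitely many points, keeping the mass of the ball unchanged. Repeating points if necessary, we may assume that $n\nu=\sum_i\pi_i\delta_{z_i}$ with $0\le\pi_i\le1$ and $\sum\pi_i=n$.

Cover the ball by $J\le CR^d$ disjoint unit lattice cubes $Q$. In each cube, reduce the weights proportionally until their sum equals its integer part, and call the resulting measure $\sigma_Q$. The remainder $\sigma'=n\nu-\sum\sigma_Q$ has an integer mass $n'\le J+n\tau$. If $n'>0$, independent points $Y_1,\dots,Y_{n'}$ drawn from $\sigma'/n'$ satisfy
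$$E\Big\|\sum_jK(\cdot-Y_j)-K*\sigma'\Big\|^2\le n'\|K\|^2 .\tag{4.1}$$
Fix a realization obeying this bound.

We next round the weights of $\sigma_Q$ to $0$ or $1$. Take the centre of $Q$ as the origin. List the constant function $1$ first, and then the functions $\psi_\mu(y)=y^\mu e^{-|y|^2/2}$, for multi-indices $\mu$, in order of nondecreasing degree $|\mu|$. All of them are bounded by $1$ on $Q$. The position of $\psi_\mu$ in the list is at most $1+(|\mu|+1)^d\le C2^{|\mu|}$.

Suppose that exactly $N\ge2$ weights lie in $(0,1)$. There is a nonzero change of these weights which preserves the integrals of the first $N-1$ functions. Move in that direction until some weight reaches $0$ or $1$, and repeat. The total mass stays an integer, so $N=1$ cannot occur, and the process ends with all weights in $\{0,1\}$.

The integral of the $l$th function is unchanged while $N>l$. Afterwards at most $l$ weights change, each by a net amount at most $1$. Thus the integral of $\psi_\mu$ changes by at most $C2^{|\mu|}$. From
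$$K(x-y)=K(x)\sum_\mu\frac{x^\mu}{\mu!}\psi_\mu(y),$$
the change $e_Q$ in $K*\sigma_Q$ satisfies $|e_Q(x)|\le CK(x)\exp(2\sum_i|x_i|)$. This bound is integrable, and the sum of its lattice translates is bounded. Hence
$$\Big\|\sum_Qe_Q\Big\|^2\le\Big(\sup_x\sum_Q|e_Q(x)|\Big)\sum_Q\int|e_Q|\le CJ.\tag{4.2}$$

The points of weight $1$ and the $Y_j$ are $n$ in number. By (4.1) and (4.2), the corresponding $G$ satisfies $n^2\|G-K*\nu\|^2\le C(R^d+n\tau)$. ∎

We combine the two steps in a deterministic inequality. Define
$$D_f(\lambda)=\inf_{R\ge1}\{\lambda^2R^d+\lambda P(|X_1|>R)\}.$$

**PROPOSITION 4.2.** *Let $f\in L^2$ be a p.d.f. and let $g\in L^2$. For $\Lambda>0$, $0<h\le\min(1,1/\Lambda)$ and $0<\varepsilon\le1$,*
$$\|\Phi_n(g)-f\|\le(1+\varepsilon)\|g-f\|+2\|g^{>\Lambda}\|+Ch^{5/2}B(g^{\le\Lambda})+\frac C\varepsilon D_f(\lambda)^{1/2}+\frac1n .$$

PROOF. Apply Theorem 3.2 to $g^{\le\Lambda}$. With $\eta=\|g^{>\Lambda}\|+Ch^{5/2}B(g^{\le\Lambda})$ we obtain
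$$\|K_h*\nu-p\|\le\|g-p\|+\eta\qquad(p\in\mathcal P).$$
In particular $\delta=\|K_h*\nu-f\|\le\|g-f\|+\eta$.

Let $R\ge1$, and let $\tau$ be as in Lemma 4.1. A Gaussian kernel centred outside a ball gives it mass at most $1/2$. By this and the Cauchy–Schwarz inequality,
$$1-P(|X_1|>R)-CR^{d/2}\delta\le\int_{|x|\le R}K_h*\nu\le1-\frac\tau2 .$$
Lemma 4.1 therefore provides $G\in\mathcal G_n$ with
$$
\begin{aligned}
\|G-K_h*\nu\|^2&\le C\{\lambda^2R^d+\lambda P(|X_1|>R)+\lambda R^{d/2}\delta\}\\
&\le\varepsilon^2\delta^2+C\varepsilon^{-2}\{\lambda^2R^d+\lambda P(|X_1|>R)\}.
\end{aligned}
$$
Since $\Delta(G,g)\le\eta+\|G-K_h*\nu\|$, the result follows from (2.2) on taking the infimum over $R$. ∎

Under (A.1) we have $R^\alpha P(|X_1|>R)\to0$. Taking $R=\theta\lambda^{-1/(\alpha+d)}$ gives $\limsup_{\lambda\to0}\lambda^{-\kappa}D_f(\lambda)\le\theta^d$ for every $\theta>0$. Thus
$$D_f(\lambda)=o(\lambda^\kappa)\qquad(\lambda\to0).\tag{4.3}$$
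This is what allows equality in (1.4). From now on, constants may also depend on $f$, $L$, $\alpha$ and $k$, but not on $n$.

PROOF OF THEOREM 2.1 (i). Of (A.3) we use only the lower bound, and only when $k<\infty$. This lower bound remains true when $k$ is increased. If $k\le5/2$, we may therefore replace it by a number slightly above $5/2$ for which (1.4) still holds. So assume $k>5/2$, that is, $\gamma>0$.

Put $r=MISE(g_n)$. The transform of $g_n$ is $\varphi_L(wt)c_n(t)$, where $c_n$ is the empirical characteristic function. Parseval's formula gives
$$(2\pi)^dr=\int|\varphi_f(t)|^2|1-\varphi_L(wt)|^2dt+\frac1{nw^d}\int|\varphi_L(t)|^2\big(1-|\varphi_f(t/w)|^2\big)dt.\tag{4.4}$$
Since $r\to0$, we have $L\ne0$, and Fatou's lemma with (A.2) shows that $w_n$ is bounded. As $\sup_{|t|\ge t_0}|\varphi_f(t)|<1$ for every $t_0>0$, the second term yields
$$1/(nw^d)\le Cr.\tag{4.5}$$
In particular $1/n=o(\sqrt r)$.

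Fix a large $A\ge1$ and put $\Lambda=A/w$. From $E|c_n|^2\le|\varphi_f|^2+1/n$, (4.4) and (4.5),
$$E\|g_n^{>\Lambda}\|^2\le r\sup_{|t|>A}\Big|\frac{\varphi_L(t)}{1-\varphi_L(t)}\Big|^2+Cr\int_{|t|>A}|\varphi_L|^2=\delta_A^2r,\tag{4.6}$$
say, where $\delta_A\to0$ as $A\to\infty$.

Put $T=r^{1/(2k)}/w$. We claim that
$$E\,B(g_n^{\le\Lambda})^2\le C_AT^5.\tag{4.7}$$
Only indices with $w2^j\le2A$ contribute, and
$$(E\|g_n^{[j]}\|^2)^{1/2}\le\|f^{[j]}\|+\sqrt r\le C.$$
For $k=\infty$ we have $T=1/w$, and Minkowski's inequality gives (4.7). For $k<\infty$, (A.3) and the first term of (4.4) show that, for these indices,
$$\|f^{[j]}\|+\sqrt r\le C_A\sqrt r\,(w2^j)^{-k}=C_A(T/2^j)^k .$$
Since $k>5/2$, we have $\sum_j2^{5j/2}\min\{1,(T/2^j)^k\}\le CT^{5/2}$, and (4.7) follows again.

Fix $\theta>0$ and choose
$$h=\theta r^{1/5}/T=\theta wr^\gamma .$$
Then $h\le\min(1,1/\Lambda)$ for large $n$, and $h^5T^5=\theta^5r$. By (4.5), $\lambda\le C\theta^{-d}r^{1-d\gamma}$. Hence (2.1) and (4.3) give $\lambda\to0$ and $D_f(\lambda)=o(r)$.

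Take the $L^2(P)$ norm in Proposition 4.2 and use (4.6) and (4.7). We obtain
$$\limsup_{n\to\infty}\{MISE(\Phi_n(g_n))/r\}^{1/2}\le1+\varepsilon+2\delta_A+C_A\theta^{5/2}.$$
Let $\theta\to0$, then $A\to\infty$ and $\varepsilon\to0$. The last assertion of (i) is the case $k=\infty$, in which (A.3) was not used. ∎

In dimensions one and two there is also a version for individual sample paths.

**COROLLARY 4.3.** *Let $d\le2$, and let (A.1) hold with $\alpha=d^2/(5-2d)$. Let $g_n$ be any bounded sequence in $L^2$ with $\varphi_{g_n}(t)=0$ for $|t|>\Lambda_n$, where $\Lambda_n\ge1$ and $\Lambda_n^d/n\to0$. Then*
$$\|\Phi_n(g_n)-f\|^2\le(1+o(1))\|g_n-f\|^2+o(\Lambda_n^d/n).$$

PROOF. Put $r=\Lambda_n^d/n$, and use Proposition 4.2 with $\Lambda=\Lambda_n$ and $h=\theta r^{1/5}/\Lambda_n$. Then $h^5B(g_n)^2\le C\theta^5r$ and $\lambda=\theta^{-d}r^{1-d/5}$. Since $\kappa(1-d/5)=1$, (4.3) gives $D_f(\lambda)=o(r)$. Let $\theta$ and $\varepsilon$ tend to zero sufficiently slowly. ∎

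The remainder is of smaller order than the usual variance term. The corollary applies, for example, to the sinc kernel with a data-driven window width, along every sample path which satisfies its hypotheses.

## 5. Necessity of the condition

Let $\psi\ge0$ be a nonzero Schwartz function with $\varphi_\psi$ of compact support, and let $\omega(x)=(1+|x|)^{-\alpha-d-4}$. Define the p.d.f.
$$f_\alpha(x)=c_\alpha(|x|^2-1)^2(\psi*\omega)(x).$$
Multiplication by a polynomial does not enlarge the support of a Fourier transform, so $\varphi_{f_\alpha}$ has compact support. The inequality
$$(1+|y|)^{-1}\le\frac{1+|x-y|}{1+|x|}\le1+|y|\tag{5.1}$$
shows that $\psi*\omega$ lies between two positive multiples of $\omega$. Thus $f_\alpha$ is bounded, vanishes quadratically on the unit sphere, and is of exact order $|x|^{-\alpha-d}$ for $|x|\ge2$. Its moments of order less than $\alpha$ are finite.

In this section $K_H$ is the density of $N(0,H)$, and $h^2$ is the largest eigenvalue of the positive definite matrix $H$. The constants depend only on $f_\alpha$.

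**LEMMA 5.1.** *For every probability measure $\nu$,*
$$\|K_H*\nu-f_\alpha\|^2\ge c\min(h,1)^5 .$$

PROOF. Put $G=K_H*\nu$ and $\ell=\min(h,1)$, and let $v$ be a unit eigenvector of $H$ for $h^2$. We have $K_H(z+\ell v)^2=e^{\ell^2/h^2}K_H(z)K_H(z+2\ell v)$. By the Cauchy–Schwarz inequality,
$$G(x+\ell v)^2\le e\,G(x)G(x+2\ell v).\tag{5.2}$$

For $0<\eta<1$ let $S=\{x:1\le|x|\le1+\eta\ell,\ x\cdot v\ge1/2\}$. Its volume is at least $c\eta\ell$. For $x\in S$ we have $|x+\ell v|^2-1\ge\ell$, and
$$f_\alpha(x)\le C_1\eta^2\ell^2,\qquad f_\alpha(x+\ell v)\ge c_1\ell^2,\qquad f_\alpha(x+2\ell v)\le C_1\ell^2,$$
with $c_1,C_1$ independent of $\eta$. Fix $\eta<c_1$ so small that $(c_1-\eta)^2>e(C_1\eta^2+\eta)(C_1+\eta)$. Then (5.2) forces $|G-f_\alpha|>\eta\ell^2$ at one of the three points. Integrating over $S$ gives $3\|G-f_\alpha\|^2\ge c\eta^3\ell^5$. ∎

**LEMMA 5.2.** *If $G=n^{-1}\sum_{j=1}^nK_H(\cdot-y_j)$ and $h\le1$, then*
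$$\|G-f_\alpha\|^2\ge c\min(\lambda,1)^\kappa .$$

PROOF. We have $K_H*K_H=2^{-d/2}\{K_H(0)K_H\}^{1/2}$ and $K_H(0)\ge(2\pi)^{-d/2}h^{-d}$. A sum of square roots is at least the square root of the sum. Hence, at every point,
$$K_H*G\ge c_2(\lambda G)^{1/2}.\tag{5.3}$$
On the other hand, (5.1) and $h\le1$ give $K_H*f_\alpha\le C_2f_\alpha$ on $|x|\ge2$.

Choose $\delta>0$ with $c_2(2\delta)^{-1/2}\ge C_2+1$, and put $U=\{x:|x|\ge2,\ f_\alpha(x)\le\delta\lambda\}$. At a point of $U$, either $G<f_\alpha/2$, or (5.3) gives $K_H*G\ge(C_2+1)f_\alpha$. In both cases
$$|G-f_\alpha|^2+|K_H*(G-f_\alpha)|^2\ge f_\alpha^2/4 .$$
Therefore $8\|G-f_\alpha\|^2\ge\int_Uf_\alpha^2$. The set $U$ contains all $x$ with $|x|\ge R$, where $R=C\min(\lambda,1)^{-1/(\alpha+d)}$. The integral is thus at least $cR^{-2\alpha-d}$, which is the asserted bound. ∎

**THEOREM 5.3.** *For all $n$, $H$ and $y_1,\dots,y_n$,*
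$$\Big\|\frac1n\sum_{j=1}^nK_H(\cdot-y_j)-f_\alpha\Big\|^2\ge c\,n^{-\rho}.$$

PROOF. If $h\ge n^{-\rho/5}$, use Lemma 5.1. Otherwise $\lambda\ge n^{-1+d\rho/5}=n^{-\rho/\kappa}$, and Lemma 5.2 applies. ∎

PROOF OF THEOREM 2.1 (ii). Choose $\alpha'>\alpha$ for which (1.4) still fails, and let $\rho'$ be the corresponding value of $\rho$. The density $f=f_{\alpha'}$ satisfies (A.1).

If $k<\infty$, (4.4) and (A.3) give $MISE(g_n)\le C\{w^{2k}+1/(nw^d)\}$, and we take $w_n=n^{-1/(2k+d)}$. If $k=\infty$, a small fixed $w$ makes the first term of (4.4) vanish. In both cases $MISE(g_n)\le Cn^{-q}$, where $1/q=1+d/(2k)$. By (2.1) we have $\rho'<q$. Theorem 5.3 gives the conclusion for any $0<\delta<q-\rho'$. ∎

## 6. The minimax risk and the shrink parameter

The exponent in Theorem 5.3 is exact, and it determines the cost of staying in $\mathcal G_n$ over Sobolev classes. Let $\mathcal F$ be the set of p.d.f.'s with
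$$\int(1+|t|^2)^\beta|\varphi_f(t)|^2dt\le M,\qquad P(|X_1|>R)\le MR^{-\alpha}\quad(R\ge1).$$
Let $\mathcal R_n$ be the minimax *MISE* over $\mathcal F$ among all estimators, and let $\mathcal R_n^G$ be that among estimators with values in $\mathcal G_n$.

**THEOREM 6.1.** *Let $\beta>5/2$, and let $M$ be so large that $f_\alpha\in\mathcal F$. With constants independent of $n$,*
$$\max(\mathcal R_n,\ cn^{-\rho})\le\mathcal R_n^G\le\big(\mathcal R_n^{1/2}+Cn^{-\rho/2}\big)^2 .$$

PROOF. The lower bound follows from Theorem 5.3. For the upper bound put $h=n^{-\rho/5}$, so that $\lambda^\kappa=n^{-\rho}$. Uniformly in $g\in\mathcal F$ we have $B(g)\le C$, $\|g^{>1/h}\|\le Ch^\beta$ and $D_g(\lambda)\le C\lambda^\kappa$. As $\rho<2$, Proposition 4.2 with $f=g$ and $\Lambda=1/h$ gives $\|\Phi_n(g)-g\|\le Cn^{-\rho/2}$.

The set $\mathcal F$ is convex. It is also closed in $L^2$, because the tail condition prevents loss of mass. Projecting an estimator onto $\mathcal F$ therefore does not increase its error at any $f\in\mathcal F$. Apply $\Phi_n$ to the projection and use the triangle inequality. ∎

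For large $M$, $\mathcal R_n$ has the classical order $n^{-2\beta/(2\beta+d)}$; see Tsybakov [15] for the standard arguments. Hence $\mathcal R_n^G/\mathcal R_n\to1$ if $2\beta/(2\beta+d)<\rho$. Otherwise $\mathcal R_n^G$ is of exact order $n^{-\rho}$, however large $\beta$ may be.

The points of $\Phi_n(g_n)$ are chosen jointly. We finally show that a nonrandom transformation of the individual observations cannot take their place, even if it is chosen with knowledge of $f$. For a Borel map $T:R^d\to R^d$, put
$$f_{n,T,h}(x)=\frac1n\sum_{j=1}^nK_h(x-T(X_j)).$$

**PROPOSITION 6.2.** *Let the infima below be over nonrandom choices.*

*(i) For $f=f_\alpha$, with any $\alpha>0$,*
$$\liminf_{n\to\infty}n^{5/(5+d)}\inf_{T,h}MISE(f_{n,T,h})>0.$$

*(ii) Restrict $T$ to the maps $T(x)=x/s+\xi$ with $s>0$ and $\xi\in R^d$. If the p.d.f. $f\in L^2$ is not normal with a scalar covariance matrix, then*
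$$\liminf_{n\to\infty}n^{4/(4+d)}\inf_{s,\xi,h}MISE(f_{n,T,h})>0.$$

PROOF. Let $\bar f=Ef_{n,T,h}$. The *MISE* equals $\|\bar f-f\|^2+(\|K_h\|^2-\|\bar f\|^2)/n$. For $n\ge4$ this is at least
$$\frac12\|\bar f-f\|^2+\frac{\|K\|^2}{nh^d}-\frac{2\|f\|^2}n.\tag{6.1}$$
Since $\bar f$ is a Gaussian mixture of width $h$, (i) follows from Lemma 5.1 by minimizing over $h$.

Suppose that the limit inferior in (ii) is zero. Along a subsequence, (6.1) gives $n^{-1/(4+d)}=o(h)$ and $\|\bar f-f\|=o(\min(1,h^2))$. With $a=1/s$,
$$\varphi_{\bar f}(t)=\varphi_f(at)\exp(i\xi\cdot t-h^2|t|^2/2).$$
The p.d.f.'s $\bar f$ converge to $f$ in $L^2$, and hence in distribution. The modulus of $\varphi_{\bar f}$ near the origin shows that $a$ and $h$ are bounded, and tightness then shows that $\xi$ is bounded. Along a further subsequence they converge to $a_0$, $h_0$ and $\xi_0$, with
$$\varphi_f(t)=\varphi_f(a_0t)\exp(i\xi_0\cdot t-h_0^2|t|^2/2).$$
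If $a_0>1$, iteration and the Riemann–Lebesgue lemma give $\varphi_f(t)=0$ for $t\ne0$, which is impossible. If $a_0<1$, iteration shows that $f$ is normal with a scalar covariance matrix. Hence $a_0=1$, and then $\xi_0=0$ and $h_0=0$.

Put $\delta=|a-1|+|\xi|+h^2$. We may assume that $(a-1,\xi,h^2)/\delta$ tends to a nonzero limit $(a_1,\xi_1,h_1)$. Since $(\varphi_{\bar f}-\varphi_f)/\delta\to0$ in $L^2$, we have, in the sense of distributions,
$$a_1\,t\cdot\nabla\varphi_f+(i\xi_1\cdot t-h_1|t|^2/2)\varphi_f=0 .$$
As $\varphi_f\ne0$ near the origin, $a_1=0$ would force $\xi_1=0$ and $h_1=0$. So $a_1\ne0$, and the continuous function
$$\varphi_f(t)\exp\{i\xi_1\cdot t/a_1-h_1|t|^2/(4a_1)\}$$
is constant along rays from the origin. It is therefore equal to $1$. Again $f$ is normal with a scalar covariance matrix, a contradiction. ∎

For a normal density with scalar covariance matrix, suitable fixed $s$, $\xi$ and $h$ make the estimator unbiased, with *MISE* of order $1/n$. By (ii), these are the only square integrable densities at which a nonrandom shrink parameter, as in (1.2), beats the rate $n^{-4/(4+d)}$. By (i), no nonrandom transformation matches a kernel of order $k>5/2$ at $f_\alpha$. A joint placement of the points matches it at every density satisfying (A.1) exactly when (1.4) holds.
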